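\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Trust/mistrust interactions and exact average consensus on every bridgeless network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How fast a group can agree on its average opinion depends on its network and on the signs of its interactions. We study the best attainable rate when each individual stores one number and applies one fixed linear rule to its neighbors. First, we prove that on every connected network without a bridge, real weights can place all nontrivial eigenvalues arbitrarily. In particular, $n$ individuals can reach the exact average in $n-1$ steps, so the fastest linear averaging problem of Xiao and Boyd has optimal value zero on all these networks. The connectivity requirement is sharp, since a long path of bridges forces diffusive convergence whatever the weights. Second, on every 2-connected network we construct weights in $[-1,1]$, exactly one of them negative, with convergence rate at least $1/(26n)$ and with bounded overshoot for all individuals but one. Third, we prove that on a ring, any combination of mutual trust, mutual mistrust, unilateral trust and unilateral mistrust has rate $O(n^{-2})$. Trust/mistrust is therefore the only one of the five interaction types that breaks the worst-case quadratic barrier. Finally, we illustrate the results with explicit examples.
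\end{abstract}

\maketitle

\section{Introduction}

Repeated linear averaging is the basic model of opinion formation \cite{DeGroot} and a building block of distributed computation. On signed networks it also describes mistrust \cite{Altafini,Shi}. Yao and Li \cite{YaoLi} sorted pairwise relations into five types, $(+/+)$, $(-/-)$, $(+/-)$, $(+/0)$ and $(-/0)$, and asked which types make opinions converge fastest. They studied large random networks, where only the proportions of the types can be tuned. Here we pose their question for a given network, where the type and strength of each relation can be chosen.

This is the fastest distributed linear averaging problem of Xiao and Boyd \cite{XiaoBoyd}, which allows weights of either sign. For symmetric weights it is a semidefinite program. In general it is a nonconvex minimization of a spectral radius, and the known lower bounds are discouraging. On a path, every smooth memoryless rule needs order $n^2$ steps \cite{OT}. On a ring, so does every doubly stochastic Markov chain, reversible or not \cite{Gerencser}.

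Most faster schemes change the model. Some give the individuals additional memory or states \cite{Sundaram,Jung,Olshevsky}. Some let the weights vary in time, which permits exact averaging within twice the radius of the graph; see \cite{Hendrickx} and its references. Others use asymmetric weights to move the eigenvalues but give up the uniform average \cite{Hao,Parlangeli}. In the published work known to us, exact averaging by one fixed matrix is confined to special topologies such as de Bruijn graphs \cite{Delvenne}.

Three questions therefore arise. a) How much connectivity does a network need before its speed limit disappears? b) Can the quadratic barrier be broken with moderate weights? c) Which interaction types are responsible? Our answers are as follows.
\begin{itemize}
\item Every connected bridgeless network admits every spectrum, and hence exact averaging in $n-1$ steps (Theorem \ref{thm:main}). This includes networks as sparse as a ring. Edge connectivity two cannot be lowered to one (Theorem \ref{thm:bridge}).
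\item On every 2-connected network, a single $(+/-)$ pair in a background of unilateral trust gives rate at least $1/(26n)$, with weights in $[-1,1]$ (Theorem \ref{thm:one}).
\item Without a $(+/-)$ pair, the rate on a ring is $O(n^{-2})$, however the other four types are arranged (Theorem \ref{thm:ring}). A set of types thus beats the quadratic barrier on all 2-connected networks if and only if it contains $(+/-)$ (Corollary \ref{cor:types}).
\end{itemize}

Section \ref{sec:pre} introduces the model and two algebraic lemmas. Section \ref{sec:setup} reduces eigenvalue placement to the construction of one nilpotent matrix. Section \ref{sec:main} contains the theorems and their proofs, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. Table \ref{tab} collects the notation.

\begin{table}[ht]
\caption{Notations}\label{tab}
\begin{tabular}{ll}
\hline
Symbols & Definitions\\
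\hline
$\one$, $e_i$ & all-ones vector, $i$-th coordinate vector\\
$J$ & averaging matrix $\one\one^T/n$\\
$H$ & space of vectors with zero sum\\
$\rho(A)$, $\adj A$ & spectral radius, adjugate\\
$z-A$ & $zI-A$\\
$a\circ b$ & entrywise product\\
$a\asymp b$ & $|a/b|$ is bounded above and away from zero\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Graphs}

A network is a connected simple undirected graph $\cG=(\mathcal V,\mathcal E)$ with $n$ vertices. A \emph{bridge} is an edge whose removal disconnects $\cG$. The network is \emph{2-connected} if $n\ge3$ and no single vertex disconnects it. An \emph{ear} added to a graph is a path with ends $u,v$ in that graph and $m\ge0$ new inner vertices. It is \emph{open} if $u\ne v$ and \emph{closed} if $u=v$. A closed ear has $m\ge2$. We use two classical facts.

(G1) A 2-connected graph can be built from any of its edges, or any of its cycles, by adding open ears. The blocks of a bridgeless network with $n\ge3$ are 2-connected, and can be ordered so that each meets the union of its predecessors in one vertex \cite{Diestel}.

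(G2) If $uv$ is an edge of a 2-connected graph, the vertices can be ordered with $u$ first and $v$ last so that every other vertex has an earlier and a later neighbor \cite{LEC}.

\subsection{Model formulation and interaction types}

The opinions $X(k)\in\mathbb R^n$ evolve by
\begin{equation}\label{eq:sys}
X(k+1)=WX(k).
\end{equation}

\begin{definition}
A matrix is \emph{supported on} $\cG$ if its off-diagonal entries vanish outside the edges. A real matrix $W$ supported on $\cG$ is \emph{admissible} if $W\one=\one$ and $\one^TW=\one^T$. Its \emph{convergence rate} is $r(W)=-\log\rho(W-J)$.
\end{definition}

All trajectories converge to their initial average if and only if $W$ is admissible and $r(W)>0$ \cite{XiaoBoyd}. The problem of Xiao and Boyd is to minimize $\rho(W-J)$ over admissible $W$.

As in \cite{YaoLi}, the type of an edge $ij$ is the unordered pair of signs of $W_{ij}$ and $W_{ji}$. The five types are mutual trust $(+/+)$, mutual mistrust $(-/-)$, trust/mistrust $(+/-)$, unilateral trust $(+/0)$ and unilateral mistrust $(-/0)$. An edge may also be left unused. Diagonal entries are unrestricted.

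\begin{remark}
The model in \cite{YaoLi} is normalized by $\sum_j|W_{ij}|=1$. Together with $W\one=\one$, this would exclude all negative weights. To ask whether mistrust can speed up agreement on the average, we therefore normalize the signed row sums, as in \cite{XiaoBoyd} and in the repelling rule of \cite{Shi}.
\end{remark}

\subsection{Some basic lemmas}

\begin{lemma}\label{lem:adj}
Let $N$ be similar to one nilpotent Jordan block of size $d\ge2$. Let $x,y\neq0$ and $Nx=0$, $N\hat x=x$, $y^TN=0$, $\hat y^TN=y^T$. Then for some $\gamma\ne0$ and some $\gamma'$,
\[
\adj(z-N)=\gamma\left[xy^T+z\,(\hat xy^T+x\hat y^T+\gamma'xy^T)\right]+O(z^2).
\]
\end{lemma}

\begin{proof}
We have $\adj(z-N)=\sum_{i<d}z^iN^{d-1-i}$ and $N^{d-1}=\gamma xy^T$. The matrix $N^{d-2}-\gamma(\hat xy^T+x\hat y^T)$ is annihilated by $N$ on both sides, so it is a multiple of $xy^T$.
\end{proof}

\begin{lemma}\label{lem:fac}
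Let $d_1\ge1$, $d_2\ge0$, $d=d_1+d_2$ and $\sigma=(-1)^{d_2-1}$. Then $\zeta^d-\sigma=F_0(\zeta)G_0(\zeta)$ with coprime real monic polynomials of degrees $d_1,d_2$, such that the roots of $G_0$ have nonzero sum if $d_2\ge1$.
\end{lemma}

\begin{proof}
Give $G_0$ the roots $\exp(\mathrm i\pi(2l-d_2+1)/d)$, $0\le l<d_2$. They are closed under conjugation, and their sum is $\sin(\pi d_2/d)/\sin(\pi/d)$ when $d_2\ge1$.
\end{proof}

We also use that multiplication of monic polynomials is a local diffeomorphism at any coprime pair, since its Jacobian is the resultant up to sign.

\section{Problem setup}\label{sec:setup}

Call a real matrix $L$ supported on $\cG$ \emph{balanced} if $L\one=0$ and $\one^TL=0$. Balanced matrices form a vector space, and $W$ is admissible exactly when $L=I-W$ is balanced. Put $p_L(z)=\det(z-L|_H)=\det(z-L)/z$. Let $R_L(z)$ be the adjugate of $z-L|_H$, extended by zero on $\one$. Then
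\begin{equation}\label{eq:adj}
\adj(z-L)=p_L(z)J+zR_L(z).
\end{equation}

\begin{definition}
A balanced matrix $L$ is \emph{regular} if $p_L=z^{n-1}$ and the map $L\mapsto p_L$, from balanced matrices to monic polynomials, has surjective derivative at $L$.
\end{definition}

For regular $L$ the derivative of $\det L|_H$ is nonzero, so $L|_H$ is a single Jordan block. Its right and left \emph{null vectors} $x,y\in H$ are unique up to scale, and $R_L(0)$ is a nonzero multiple of $xy^T$. The next lemma is the nilpotent--Jacobian principle of Drew, Johnson, Olesky and van den Driessche \cite{Drew}, applied to balanced matrices.

\begin{lemma}\label{lem:NJ}
If $\cG$ has a regular matrix, then every real monic polynomial of degree $n-1$ equals $p_L$ for some balanced $L$.
\end{lemma}

\begin{proof}
Given $p$, the polynomial $\delta^{n-1}p(z/\delta)$ tends to $z^{n-1}$ as $\delta\to0$. For small $\delta>0$ it therefore equals $p_L$ for some $L$. Then $p_{L/\delta}=p$.
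\end{proof}

The following example shows what asymmetric signed weights can do.

\begin{example}\label{ex:four}
On the ring with four vertices, the best symmetric weights give $\rho(W-J)=1/3$. With $\gamma=1/\sqrt2$, take instead
\[
W=\begin{bmatrix}
\frac12&1-\gamma&0&\gamma-\frac12\\
1+\gamma&0&-\gamma&0\\
0&\gamma&0&1-\gamma\\
-\gamma-\frac12&0&1+\gamma&\frac12
\end{bmatrix}.
\]
The edges alternate between $(+/+)$ and $(+/-)$. The matrix is admissible and $\tr W=\tr W^2=\tr W^3=1$. Its other three eigenvalues thus vanish, and $W^3=J$.
\end{example}

\section{Main results}\label{sec:main}

We first find a nilpotent path of trust/mistrust interactions, and then assemble any bridgeless network from such paths. After that we treat bridges, bounded weights, and the other four interaction types.

\subsection{A path of trust/mistrust interactions}

Consider an ear with inner vertices $1,\dots,m$, $m\ge1$, and ends $0=u$, $m+1=v$. Define a matrix $E$ by
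\begin{equation}\label{eq:flux}
E\xi=\sum_{j=0}^m\Phi_j\,(e_j-e_{j+1}),\qquad \Phi_j=\alpha_j\xi_j-\beta_j\xi_{j+1},
\end{equation}
with the weights
\[
\alpha_j=\frac{cj}{m}+w_j,\qquad \beta_j=\alpha_j-c,\qquad
w_0=s,\quad w_m=t,\quad w_j=j(m-j)\sum_{i=0}^{m-2}\eta_ij^i\quad(0<j<m).
\]
Then $\one^TE=0$ and $E\one=c(e_u-e_v)$. For $c>0$ and small $\eta$, each inner edge has $\alpha_j>0>\beta_j$, so it is of type $(+/-)$.

Let $A$ be the principal submatrix of $E$ on $\{1,\dots,m\}$, and let $A_0$ be its value at $s=t=0$, $\eta=0$. Up to scale, $A_0$ is the generator of the Ehrenfest urn with one of its two rates reversed in sign. When $s=t=0$, the columns $u,v$ of $E$ vanish and $A\one=0$. We then write $\det(z-A)=zg_\eta(z)$.

\begin{lemma}\label{lem:path}
Let $m\ge2$ and $c>0$, and put $a_j=jm/(c(m-1))$ and $b_j=(-1)^j\binom{m-1}{j-1}$.

(i) $A_0$ is a single nilpotent Jordan block, with
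$A_0\one=0$, $A_0a=\one$, $b^TA_0=0$ and $(a\circ b)^TA_0=b^T$.

(ii) The map $\eta\mapsto g_\eta$ is a local diffeomorphism at $0$, and there $\partial g_\eta/\partial\eta_0$ is a nonzero multiple of $z^{m-2}$.
\end{lemma}

\begin{proof}
Regard vectors as polynomials in $j$ of degree less than $m$. We have $(A\xi)_j=\Phi_j-\Phi_{j-1}$. With $D_i=\partial A/\partial\eta_i$, this gives
\[
A_0\,j^d=\frac cm\,d(m-d)\,j^{d-1}+\text{lower terms},\qquad
D_i\,j^d=d(d+i+1)\,j^{d+i}+\text{lower terms}.
\]
The first formula gives the Jordan structure and the right chain. The left chain follows because $\operatorname{diag}(b)A_0$ is symmetric.

For $e>i$, the operator $A_0^eD_i$ lowers degrees, so it has trace zero. For $e=i\le m-2$ it is triangular. Its diagonal entry at $j^d$ is positive for $1\le d\le m-1-i$ and zero otherwise. Since $\partial_{\eta_i}\tr A^{e+1}=(e+1)\tr(A_0^eD_i)$ at $A_0$, the Jacobian of $(\tr A,\dots,\tr A^{m-1})$ is triangular and invertible. Moreover, $\eta_0$ changes only $\tr A$ to first order. Newton's identities now give (ii).
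\end{proof}

\begin{lemma}\label{lem:ties}
Fix $m\ge2$ and $c>0$. Suppose that, as $\delta\downarrow0$, we have $(s,t)\ne(0,0)$, $\eta\to0$ and
\[
g_\eta=z^{m-1}-\tau\delta z^{m-2}+O(\delta^2),
\]
where $\tau\ne0$ unless $m=2$. Let $L$ agree with $E$ in rows and columns $1,\dots,m$. Then for small $\delta$:

(i) If $Lx=0$, then $x_1,\dots,x_m$ are distinct, or they all equal one of $x_u,x_v$.

(ii) If $y^TL=0$, then $y_1,\dots,y_m$ are distinct or all equal.
\end{lemma}

\begin{proof}
We first show that every product $\prod_{l=i}^{j-1}\alpha_l/\beta_l$, $1\le i<j\le m$, differs from $1$. For $m=2$ it is negative. For $m\ge3$, Lemma \ref{lem:path}(ii) gives $w_l=\tau'\delta\,l(m-l)+O(\delta^2)$ with $\tau'\ne0$. The logarithm of the modulus of the product therefore changes by
\[
\tau'\delta\sum_l l(m-l)(1/\alpha_l-1/\beta_l)+O(\delta^2).
\]
All terms of this sum are positive, which proves the claim.

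If $Lx=0$, then $\Phi_0=\dots=\Phi_m$. Write the common value as $cx_*$. Then
\[
\alpha_j(x_j-x_*)=\beta_j(x_{j+1}-x_*),\qquad 0\le j\le m.
\]
Hence $x_1,\dots,x_m$ are distinct or all equal $x_*$. In the latter case $s(x_u-x_*)=t(x_v-x_*)=0$, which proves (i). If $y^TL=0$, then $\beta_jy_j-\alpha_jy_{j+1}$ does not depend on $j$, and the same argument proves (ii).
\end{proof}

\subsection{Bridgeless networks}

\begin{theorem}\label{thm:main}
Let $\cG$ be a bridgeless network with $n\ge3$. For every real monic polynomial $p$ of degree $n-1$, there is an admissible $W$ with $\det(z-W)=(z-1)p(z)$. In particular, there is an admissible $W$ with
\[
W^{n-1}=J,
\]
so that system \eqref{eq:sys} reaches the exact average in $n-1$ steps from every initial state.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:NJ} it suffices to construct a regular matrix. The last assertion is the case $p=z^{n-1}$.

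Call a regular matrix \emph{good on} $B\subseteq\mathcal V$ if neither null vector has a zero entry and each takes distinct values on $B$. On a single edge, the zero matrix is good on both vertices. Starting from this edge, we build $\cG$ block by block as in (G1). We maintain a matrix that is good on the part $B$ of the current block built so far. An ear without inner vertices requires no change, so three cases remain.

Primes refer to the old network, whose good matrix is $L'_0$, with null vectors $x',y'$. Let $L'$ vary in an affine family of dimension $n'-1$ through $L'_0$, on which $p_{L'}$ gives local coordinates. Summing $(e_j-e_i)e_i^T$ over the steps $i\to j$ of a path from $u$ to $v$ gives a matrix $K$ supported on $\cG'$, with $\one^TK=0$ and $K\one=e_v-e_u$. If $u=v$, take $K=0$. Then
\[
L=L'+cK+E
\]
is balanced on the enlarged network, which has $n=n'+m$ vertices.

\medskip\noindent\textbf{(1) An open ear with $m\ge2$ and $u,v\in B$.}

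\emph{The base point.} Put $M=L'+cK$ and $f=\det(z-M|_{H'})$. At $s=t=0$,
\begin{equation}\label{eq:tri}
L=\begin{bmatrix}M&*\\0&A\end{bmatrix},\qquad p_L=zfg,\qquad g=g_\eta.
\end{equation}
For small $c>0$, the implicit function theorem gives $L'=L'_0+O(c)$ with $f=z^{n'-1}$, and $f$ still gives local coordinates there. Let $M_0$ be the resulting $M$, and let $L_0$ be the matrix \eqref{eq:tri} with blocks $M_0,A_0$.

The null vectors $x^c,y^c\in H'$ of $M_0|_{H'}$ can be scaled to tend to $x',y'$ as $c\to0$. We have $(y^c)^TM_0=\mu\one^T$, where $n'\mu=c(y^c_v-y^c_u)\ne0$. Hence $\ker M_0\subseteq H'$, and this kernel is spanned by $x^c$. It follows that $\ker L_0$ is spanned by $\one$ and $(x^c,0)$. Thus $L_0|_H$ is a single Jordan block. Modulo $\one$, its chains begin with
\[
x=(x^c,0),\quad \hat x=(\hat x^c,0),\qquad y=(0,b),\quad \hat y=(0,a\circ b),
\]
where $M_0\hat x^c=x^c$. If $n'\ge3$, we can choose $\hat x^c\in H'$ bounded as $c\to0$. If $n'=2$, then $M_0=\frac c2(e_v-e_u)\one^T$, and we take $x^c=e_v-e_u$ and $\hat x^c=\one/c$.

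\emph{The two end weights.} We have $\partial_sL=hh^T$ with $h=e_u-e_1$, so $\partial_sp_L=-h^TR_Lh$. The same holds for $t$ with $h=e_v-e_m$. By Lemma \ref{lem:adj}, at $L_0$,
\begin{align*}
\partial_sp_L&=\gamma x^c_ub_1\left[1+z(\hat x^c_u/x^c_u+a_1+\gamma')\right]+O(z^2),\\
\partial_tp_L&=\gamma x^c_vb_m\left[1+z(\hat x^c_v/x^c_v+a_m+\gamma')\right]+O(z^2).
\end{align*}
The coefficients of $z$ in the two brackets differ by $-m/c+O(1)$ if $n'\ge3$, and by $-(m+2)/c$ if $n'=2$. Fix $c$ so small that this difference is nonzero. Let $\varepsilon_0,\varepsilon_1$ be the two lowest coefficients of $p_L-zfg$. Then $(f,g,\varepsilon_0,\varepsilon_1)$ are analytic local coordinates, and $\varepsilon_0=\varepsilon_1=0$ exactly when $s=t=0$.

\emph{A regular matrix.} Apply Lemma \ref{lem:fac} with $d_1=n'-1$ and $d_2=m-1$, so that $d=n-2$. Substitute
\[
f(z)=\delta^{d_1}F(z/\delta),\quad g(z)=\delta^{d_2}G(z/\delta),\quad \varepsilon_0=0,\quad\varepsilon_1=\sigma\delta^d.
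\]
Then $s,t=O(\delta^d)$ and
\[
\frac{p_L(\delta\zeta)}{\delta^{d+1}\zeta}=F(\zeta)G(\zeta)+\sigma+O(\delta).
\]
The remainder is a polynomial of degree less than $d$, analytic in $(F,G,\delta)$. Since $F_0,G_0$ are coprime, the implicit function theorem gives $(F,G)=(F_0,G_0)+O(\delta)$ for which $p_L=z^{n-1}$. For small $\delta>0$, the derivative of the nonconstant coefficients of $p_L$ with respect to $(f,g)$ is invertible. The constant coefficient is the coordinate $\varepsilon_0$. Hence $L$ is regular. Its null vectors $x,y$ tend to $(x^c,0)$ and $(0,b)$ as $\delta\to0$.

\emph{No zero entries.} By \eqref{eq:adj}, $x_iy_i\neq0$ exactly when the coefficient of $z$ in $\adj(z-L)_{ii}$ is nonzero. By \eqref{eq:tri}, up to $O(\delta^d)$ this coefficient equals
\[
\adj(-M)_{ii}\,g(0)\quad(i\in\mathcal V'),\qquad \adj(-A)_{ii}\,f(0)\quad(1\le i\le m).
\]
The two adjugates tend to nonzero multiples of $x^c\one^T$ and $\one b^T$. Also $g(0)\asymp\delta^{d_2}$ and $f(0)\asymp\delta^{d_1}$, with $d_1,d_2<d$. So no entry of $x$ or $y$ vanishes.

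\emph{Distinct values.} The limits of $x$ and $y$ show that each separates old vertices from new ones, and that $x$ takes distinct values on $B$. They also exclude the constant alternatives in Lemma \ref{lem:ties}, so both vectors take distinct values on the new vertices.

It remains to treat $y$ on $B$. The old columns of $y^TL=0$ read
\[
(y|_{\mathcal V'})^TM=s(y_1-y_u)e_u^T+t(y_m-y_v)e_v^T\ne0.
\]
Thus $y|_{\mathcal V'}$ is not constant. Subtract its mean, normalize it to unit length, and let $\tilde y$ be any limit point as $\delta\to0$. The row $\tilde y^TM_0$ is supported on $\{u,v\}$ and annihilates $x^c$. It therefore equals $\theta(x^c_ve_u-x^c_ue_v)^T$ for some $\theta$. Multiplying by $\one$ gives
\[
c(\tilde y_v-\tilde y_u)=\theta(x^c_v-x^c_u).
\]
Hence $\theta=O(c)$ and $\tilde y^TL'_0=O(c)$, so $\tilde y=\pm y'/\|y'\|+O(c)$. If $c$ was fixed small enough, $y$ takes distinct values on $B$ for all small $\delta$. Thus $L$ is good on $B\cup\{1,\dots,m\}$.

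\medskip\noindent\textbf{(2) A closed ear at $u$.}

This ear starts a new block, so $n'\ge3$. Take $c=1$, $f=p_{L'}$ and $\varphi=\det(z-A)$. Restricted to the new vertices, row $u$ of $L$ is $-\one^TA$ and column $u$ is $-A\one=-(se_1+te_m)$. Also $E_{uu}=\one^TA\one$. Define
\begin{equation}\label{eq:Y}
Y(z)=\one^T\adj(z-A)A\one=z\,\one^T\adj(z-A)\one-m\varphi(z).
\end{equation}
The Schur complement of $z-A$ in $z-L$ is $z-L'-(zY/\varphi)e_ue_u^T$. By \eqref{eq:adj},
\begin{equation}\label{eq:closed}
p_L=f\varphi-Y\cdot\left(f/n'+zR_{L'}(z)_{uu}\right).
\end{equation}
Since $L'_0$ is good, $R_0:=R_{L'_0}(0)_{uu}\ne0$.

The polynomial $Y$ vanishes when $s=t=0$. By Lemmas \ref{lem:adj} and \ref{lem:path}, its derivatives in $s$ and $t$ at $A_0$ are
\[
\gamma mb_j\left[1+z(a_j+\gamma'')\right]+O(z^2),\qquad j=1\text{ and }j=m,
\]
with a common constant $\gamma''$. As $a_1\ne a_m$, we may use the local coordinates
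\[
f,\qquad g=(\varphi-\varphi(0))/z,\qquad \varepsilon_0=Y(0)=-m\varphi(0),\qquad\varepsilon_1=Y'(0).
\]
Apply Lemma \ref{lem:fac} with $d_1=n'-1\ge2$ and $d_2=m-2$, so that $d=n-3$. Substitute
\[
f=\delta^{d_1}F(z/\delta),\quad g=\delta^{d_2+1}G(z/\delta),\quad\varepsilon_0=0,\quad\varepsilon_1=-\sigma\delta^d/R_0.
\]
Then \eqref{eq:closed} becomes
\[
\frac{p_L(\delta\zeta)}{\delta^{d+2}\zeta}=FG+\sigma\zeta+O(\delta).
\]
The pair $(F_0,\zeta G_0)$ is coprime. As in case (1), we obtain $p_L=z^{n-1}$ with $(F,G)=(F_0,\zeta G_0)+O(\delta)$. This matrix is regular, because $p_L(0)=-\varepsilon_0f(0)(1/m+1/n')$ and $f(0)\ne0$.

The coefficient of $z$ in \eqref{eq:closed} vanishes, which gives $g(0)=\varepsilon_1/n'$. Then \eqref{eq:Y} gives
\[
\one^T\adj(-A)\one=\varepsilon_1(1+m/n')\ne0.
\]
The singular matrix $A$ thus has right and left null vectors $x_A\to\one$ and $y_A\to b$, both with nonzero sum. The null vectors of $L$ are $(0,x_A)$ and $(0,y_A)$ minus their means. They are nonzero constants on $\mathcal V'$, tending to $-m/n$ and $0$. On the new vertices they tend to $(1-m/n)\one$ and $b$. Lemma \ref{lem:ties} applies, since $g_\eta=g+O(\delta^d)$ and $d\ge2$. Hence $L$ is good on $\{u,1,\dots,m\}$, which becomes the new $B$.

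\medskip\noindent\textbf{(3) An open ear with $m=1$ and $u,v\in B$.}

Now let $\omega=(s,t,c)$ vary near $0$. At $\omega=0$ we have $p_L=zp_{L'}$. We can therefore choose $L'$ analytically in $\omega$ so that $p_L=z^{n-1}+\kappa(\omega)$. The matrix $L$ is regular wherever $\kappa=0$ and $d\kappa\ne0$.

Let $h=e_1-\one/n$, so that $H=H'\oplus\mathbb Rh$. Complete $(x',h)$ and $(y',h)$ to right and left bases of $H$ by vectors in $H'$, and write the bilinear form of $z-L$ in these bases. The block of size $n-3$ belonging to the added vectors is invertible near $(z,\omega)=(0,0)$. Its Schur complement $\Sigma$ is a $2\times2$ analytic matrix, and $p_L=U\det\Sigma$ with $U$ analytic and nonzero. To first order in $(z,\omega)$,
\[
\Sigma_{12}=(s-c)y'_u+(t+c)y'_v,\qquad \Sigma_{21}=sx'_u+tx'_v,\qquad\Sigma_{22}=z\|h\|^2-(s+t).
\]
Let $z=\zeta(\omega)$ be the small zero of $\Sigma_{22}$, and put $P=-U\Sigma_{12}$ and $Q=\Sigma_{21}$, both evaluated there. Since $x'_u\ne x'_v$ and $y'_u\ne y'_v$, the functions $(P,Q,\zeta)$ are local coordinates. Evaluating $p_L$ at $\zeta$ gives
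\[
\kappa=PQ-\zeta^{n-1}.
\]

Take a small box $|P|,|Q|<\epsilon$, $|\zeta|^{n-1}<\epsilon^2$. Let $\mathcal S$ be the part of $\{\kappa=0\}$ in this box where $P>0$ or $Q>0$. It is the union of two overlapping connected graphs, so it is a connected analytic surface. It consists of regular matrices and contains the positive $P$ and $Q$ half-axes.

On the line $s=t=0$, the row of $L$ at the new vertex vanishes. Hence $\zeta=Q=0$, and this line is the $P$-axis. There $y=h$ has no zero entry. The relation $y^Tx=0$ for a Jordan block gives $x_1=0$, so $x\to(x',0)$ as $c\to0$. Thus $x$ takes distinct values on $B\cup\{1\}$ for small $c\neq0$. On the line $s=c=-t$, which is the $Q$-axis, the column vanishes instead, and the same statements hold with $x$ and $y$ exchanged.

The null vectors depend analytically on the point of $\mathcal S$, up to scale. Each of the finitely many equations that would violate goodness fails somewhere on $\mathcal S$, so its solution set is closed and nowhere dense. Some point of $\mathcal S$ is therefore good on $B\cup\{1\}$. This completes the induction.
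\end{proof}

\begin{remark}
The proof gives no useful bound on the weights or on the opinions before step $n-1$, and some self-weights may be negative. Theorem \ref{thm:one} below gives up exactness in return for explicit bounds.
\end{remark}

\subsection{Networks with bridges}

Summing the row and column constraints over one side of a bridge $ij$ gives $W_{ij}=W_{ji}$. A bridge can therefore never be of type $(+/-)$. The next theorem shows that a small remainder of the network cannot make up for a long path of bridges. For a path graph it recovers the order of the bound in \cite{OT}.

\begin{theorem}\label{thm:bridge}
Suppose that $\cG$ contains a path of bridges whose $\ell$ inner vertices have degree two, and put $N=n-\ell$. Then every admissible $W$ satisfies $\rho(W-J)\ge1-C(N/\ell)^2$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We may assume that $\ell/N$ is large and that $g=1-\rho(W-J)>0$. Every bridge then has nonzero weight, since otherwise $1$ would be a multiple eigenvalue. Let $S$ and $O$ be the principal submatrices of $L=I-W$ on the inner vertices of the path and on the other vertices. The matrix $S$ is symmetric, tridiagonal and irreducible, so its eigenvalues are simple.

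For real $z$ outside the spectrum of $O$, the Schur complement of $O-z$ in $L-z$ differs from $S-z$ only in its first and last diagonal entries. On an interval containing no eigenvalue of $L$ or $O$, this symmetric matrix has constant inertia. Such an interval thus contains at most four eigenvalues of $S$. An open interval containing no eigenvalue of $L$ therefore contains at most $4(N+1)+N\le7N$ eigenvalues of $S$. Applying this to $(-\infty,0)$, $(0,g)$ and $(2,\infty)$ shows that at most $22N$ eigenvalues of $S$ lie outside $[g,2]$.

Choose $22N+1$ pairwise nonadjacent segments of inner vertices, each of length $\asymp\ell/N$. By Cauchy interlacing, the submatrix on one of them has spectrum in $[g,2]$. Its edge weights then have modulus at most $1$. A tent function vanishing at both ends of this segment has Rayleigh quotient $O(N^2/\ell^2)$, and this bounds $g$.
\end{proof}

Subdividing edges preserves the absence of bridges, so Theorems \ref{thm:main} and \ref{thm:bridge} give a characterization.

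\begin{corollary}
A network with $n\ge3$ is bridgeless if and only if each of its subdivisions admits exact averaging in finite time by a fixed admissible matrix.
\end{corollary}

\subsection{A single trust/mistrust pair}

\begin{theorem}\label{thm:one}
Let $uv$ be any edge of a 2-connected network. There is an admissible $W$ with entries in $[-1,1]$ whose only negative entry is $W_{vu}$. The edge $uv$ has type $(+/-)$ and all other edges have type $(+/0)$. If $\bar X$ is the initial average and $|X_i(0)-\bar X|\le1$ for all $i$, then
\[
|X_i(k)-\bar X|\le8e^{-k/(26n)}\quad(i\ne v),\qquad |X_v(k)-\bar X|\le8n\,e^{-k/(26n)}.
\]
In particular, $r(W)\ge1/(26n)$.
\end{theorem}

\begin{proof}
\textbf{(1) The weights.} Order the vertices by (G2), and orient all edges other than $uv$ forward. Each of these edges lies on a directed path from $u$ to $v$. For a probability distribution on such paths, let $f_{ji}$ be the probability of using $j\to i$. Let $f_i$ be the probability of visiting $i\in\mathcal I=\mathcal V\setminus\{u,v\}$.

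First choose the distribution to maximize $\sum_{i\in\mathcal I}\log f_i$, as in proportional fairness \cite{Kelly}. Differentiating toward any single path $\Pi$ gives $\sum_{i\in\Pi\cap\mathcal I}1/f_i\le n-2$. Then mix in a distribution of full support with weight $2/n$. Now all $f_{ji}$ are positive, and
\begin{equation}\label{eq:fair}
\sum_{i\in\Pi\cap\mathcal I}1/f_i\le n\quad\text{for every directed path }\Pi.
\end{equation}
With $\theta=1/(13n^2)$, define
\begin{equation}\label{eq:rule}
\begin{aligned}
X_u(k+1)&=(1-\theta)X_u(k)+\theta X_v(k),\\
X_i(k+1)&=(1-f_i)X_i(k)+\textstyle\sum_jf_{ji}X_j(k)\qquad(i\in\mathcal I),\\
X_v(k+1)&=(1-\theta)\big(X_v(k)-X_u(k)\big)+\textstyle\sum_jf_{jv}X_j(k).
\end{aligned}
\end{equation}
Since $(f_{ji})$ is a unit flow from $u$ to $v$, all row and column sums equal $1$.

\textbf{(2) The decay.} Let $Q$ be the submatrix of $W$ on $\mathcal I$. Define $h_u=0$ and $h_i=(1+\sum_jf_{ji}h_j)/f_i$ in the vertex order. On $\mathcal I$ we have $Qh=h-\one$, and \eqref{eq:fair} gives $0\le h_i\le n$. Thus $q=h+n\one$ satisfies
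\[
n\le q_i\le2n,\qquad Qq\le\left(1-\frac1{2n}\right)q.
\]

We may assume $\bar X=0$. Put $\xi_i=X_i-X_u$ for $i\in\mathcal I$, $Z=\max_in|\xi_i|/q_i$, and $\lambda=n\theta$. The opinions always sum to zero, so $X_v-X_u=-nX_u-\one^T\xi$. The increment $\Delta=X_u(k+1)-X_u(k)$ therefore satisfies
\[
\Delta=-\lambda\left(X_u(k)+\one^T\xi(k)/n\right),\qquad \xi(k+1)=Q\xi(k)-\Delta\one.
\]
Since $|\xi_i|\le2Z$, it follows that
\begin{align*}
|X_u(k+1)|&\le(1-\lambda)|X_u(k)|+2\lambda Z(k),\\
Z(k+1)&\le\lambda|X_u(k)|+\left(1-\tfrac1{2n}+2\lambda\right)Z(k).
\end{align*}
As $1/(2n)=13\lambda/2$, the function $V=2|X_u|+Z$ satisfies $V(k+1)\le(1-\lambda/2)V(k)$. Finally, $V(0)\le4$, $|X_i|\le2V$ for $i\ne v$, and $X_v=-\sum_{i\ne v}X_i$.
\end{proof}

\begin{remark}
The individual $v$ accumulates the discrepancy between the opinion of $u$ and the true average, and $u$ slowly corrects itself. This resembles the surplus variables of Cai and Ishii \cite{Cai}, but here the surplus is held in an existing opinion and no variable is added.
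\end{remark}

\subsection{Rings without trust/mistrust interactions}

Gerencs\'er \cite{Gerencser} proved a quadratic lower bound on the mixing time of doubly stochastic chains on a ring. The next theorem bounds the spectral rate, and it allows mutual mistrust, unilateral mistrust and negative self-weights.

\begin{theorem}\label{thm:ring}
There is an absolute constant $C$ such that every admissible $W$ on the ring with $n$ vertices and no edge of type $(+/-)$ satisfies $\rho(W-J)\ge1-C/n^2$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large and $\rho(W-J)<1$. Let $g>0$ be the least real part of an eigenvalue of $L|_H$. Since $\rho(W-J)\ge1-g$, it suffices to show $g=O(n^{-2})$.

Put $\alpha_i=W_{i+1,i}$ and $\beta_i=W_{i,i+1}$, with indices modulo $n$. The difference $c=\alpha_i-\beta_i$ does not depend on $i$, and we orient the ring so that $c\ge0$. As in \eqref{eq:flux}, $(L\xi)_i=\Phi_i-\Phi_{i-1}$.

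If $c=0$, then $L$ is symmetric and $2\sum\alpha_i=\tr L\le2n$. The test vector $(e^{2\pi\mathrm ij/n})_j$ gives $g\le4\pi^2/n^2$.

Assume now $c>0$. Every edge is \emph{positive} ($\alpha_i>\beta_i\ge0$) or \emph{negative} ($0\ge\alpha_i>\beta_i$). The matrix-tree theorem gives
\begin{equation}\label{eq:tree}
0<\frac cn\det L|_H=c\sum_j\prod_{i<j}\alpha_i\prod_{i>j}\beta_i=\prod_i\alpha_i-\prod_i\beta_i.
\end{equation}

\textbf{(1) A symmetric comparison matrix.} Let $\sigma_i$ be the sign of edge $i$, and put
\[
S=\sum_i\sigma_iv_iv_i^T,\qquad v_i=\sqrt{|\alpha_i|}\,e_i\pm\sqrt{|\beta_i|}\,e_{i+1}.
\]
For any choice of the signs $\pm$, the matrices $S$ and $L$ have the same diagonal and the same products of opposite entries. Their characteristic polynomials thus differ by a constant and have the same critical points $\nu_1\le\nu_2\le\cdots$. These interlace the eigenvalues $\mu_1\le\mu_2\le\cdots$ of $S$.

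The Gauss--Lucas theorem, applied to $L$, gives $0<\nu_1\le\mu_2$. By \eqref{eq:tree}, the signs can be chosen so that the $v_i$ form a basis. Sylvester's law of inertia then shows that at most one edge is negative.

The $\nu_j$ are also the eigenvalues of the compression to $\one^\perp$ of the diagonal matrix formed from the eigenvalues of $L$ \cite{Pereira}. Schur triangularization and Ky Fan's minimum principle give $\nu_1+\nu_2\ge0+g$. Hence, for every choice of signs,
\begin{equation}\label{eq:mu}
g\le2\mu_3.
\end{equation}

Finally, $\sum_iL_{ii}^2\le\tr L^2\le4n$ and $L_{ii}=\alpha_i+\beta_{i-1}=\alpha_{i-1}+\beta_i$. Each positive edge is adjacent to another positive edge, so
\begin{equation}\label{eq:size}
\sum_{i\text{ positive}}\alpha_i^2\le8n.
\end{equation}
In particular $c=O(1)$.

\textbf{(2) Exactly one negative edge.} Label it $n$. By \eqref{eq:tree}, $\beta_i>0$ for $i<n$. With $\pi_{ji}=\prod_{l=j}^{i-1}\alpha_l/\beta_l$, it also gives $|\alpha_n|\pi_{1n}<|\beta_n|$.

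Let $f\in H$ be nonincreasing, so that $\Psi_i=f_1+\dots+f_i\ge0$. Solve $L\xi=f$, and put $d_i=\xi_i-\xi_{i+1}$ and $D=\sum_{i<n}d_i$. The equations $\beta_id_i-\alpha_{i-1}d_{i-1}=f_i$ give
\[
\beta_id_i=\sum_{j\le i}\pi_{ji}f_j+\pi_{1i}|\alpha_n|D\ \ge\ \Psi_i+\pi_{1i}|\alpha_n|D\qquad(i<n).
\]
The inequality follows from summation by parts, since $\pi_{ji}$ decreases in $j$. Moreover,
\[
|\alpha_n|\sum_{i<n}\frac{\pi_{1i}}{\beta_i}=\frac{|\alpha_n|(\pi_{1n}-1)}{c}<1.
\]
Dividing by $\beta_i$ and summing therefore gives $D\ge0$. Hence $d_i\ge\Psi_i/\beta_i\ge0$.

Thus $(L|_H)^{-1}$ preserves the cone of nonincreasing vectors. By the Perron--Frobenius theorem for cones, $L$ has an eigenvector $f$ in this cone, with eigenvalue $\lambda>0$. It satisfies $\lambda\Psi_i/\beta_i\le f_i-f_{i+1}$.

The sequence $\Psi$ is concave and vanishes at $0$ and $n$. Normalize its maximum to $1$. For $n/3\le i\le2n/3$ we have $\Psi_i\ge1/3$, $f_i\le3/n$ and $f_{i+1}\ge-3/n$. Summing over this range gives $\lambda\sum1/\beta_i\le18/n$. By \eqref{eq:size}, the sum is at least a constant times $n$. So $g\le\lambda=O(n^{-2})$.

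\textbf{(3) All edges positive, with a long arc of weak drift.} Put $q_{i,l}=\prod_{j=i}^{i+l-1}\beta_j/\alpha_j$ and $\epsilon=10^{-4}$. Suppose that $q_{i,l}\ge\epsilon$ for some $i$ and some $l$ with $\epsilon n\le l<n$. On this arc, $\sum c/\alpha_j\le\log(1/\epsilon)$, so \eqref{eq:size} gives $c=O(1/n)$. With all signs in the $v_j$ negative,
\[
\xi^TS\xi\le2\sum_j\alpha_j(\xi_j-\xi_{j+1})^2+2\sum_j\frac{c^2}{\alpha_j}\,\xi_{j+1}^2.
\]
Place three tent functions of height $1$ and width $\asymp n$ on nonadjacent parts of the arc. Each has $\xi^TS\xi=O(1/n)$ and $\|\xi\|^2\asymp n$. Hence $\mu_3=O(n^{-2})$, and \eqref{eq:mu} applies.

\textbf{(4) All edges positive, with no such arc.} Let $q=q_{i,n}<1$ and $(\nabla\Phi)_i=\Phi_i-\Phi_{i-1}$. Iterating $c\xi_i=(1-q_{i,1})\Phi_i+q_{i,1}c\xi_{i+1}$ around the ring and summing by parts gives
\[
c\xi=\Phi+TL\xi,\qquad T_{ii}=0,\qquad T_{i,i+l}=\frac{q_{i,l}-q}{1-q}\in[0,q_{i,l}]\quad(0<l<n).
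\]
Thus $cL^{-1}=\nabla^{-1}+(I-J)T$ on $H$.

Put $\ell=n^{-1}\sum_{i,j}T_{ij}$. Then $\|T\|^2\le n\ell$, and the assumption of this case gives $\ell\le2\epsilon n$. If $\bar\alpha$ is the mean of $\alpha_j$ over an arc of length $l$, then $q_{i,l}\le e^{-cl/\bar\alpha}\le(\bar\alpha/cl)^2$. Averaging over $i$ and using \eqref{eq:size}, we also get
\[
\ell\le\sum_{l\ge1}\min\left(1,\frac8{c^2l^2}\right)=O(1/c).
\]

The normal operator $\nabla^{-1}$ has the simple eigenvalue $\tau_0=\frac12-\frac{\mathrm i}2\cot(\pi/n)$, at distance at least $n/(4\pi)$ from its other eigenvalues. Its unit eigenvector $\psi$ has entries of modulus $n^{-1/2}$, so $|\psi^*T\psi|\le\ell$. Since $\|T\|\le n/(16\pi)$, the operator $cL^{-1}$ has an eigenvalue $\tau$ with $|\tau-\tau_0|\le\|T\|$. The Schur complement onto $\psi$ improves this to
\[
|\tau-\tau_0|\le|\psi^*T\psi|+8\pi\|T\|^2/n=O(\ell).
\]
As $|\tau|\asymp n$, we conclude that
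\[
g\le\operatorname{Re}\frac c\tau\le\frac{c\,(1/2+O(\ell))}{|\tau|^2}=O(n^{-2}).\qedhere
\]
\end{proof}

For a nonempty set $\mathcal T$ of interaction types, consider the supremum of $r(W)$ over admissible matrices whose used edges have types in $\mathcal T$. Let $r_n(\mathcal T)$ be its minimum over all 2-connected networks with $n$ vertices.

\begin{corollary}\label{cor:types}
If $(+/-)\notin\mathcal T$, then $r_n(\mathcal T)=O(n^{-2})$. If $(+/-)\in\mathcal T$, then $r_n(\mathcal T)\ge1/(26n)$. If $\mathcal T$ contains all five types, then $r_n(\mathcal T)=\infty$.
\end{corollary}

\begin{proof}
The first and last statements follow from Theorems \ref{thm:ring} and \ref{thm:main}. For the second, subtract a small $\epsilon>0$ from both weights of each $(+/0)$ edge in Theorem \ref{thm:one}, and compensate on the diagonal. All edges now have type $(+/-)$. Let $\epsilon\to0$ and use the continuity of the spectral radius.
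\end{proof}

\section{Illustrative examples}\label{sec:ex}

\begin{example}[One mistrustful individual on a ring]
On a ring, rule \eqref{eq:rule} reads
\begin{align*}
X_1(k+1)&=(1-\theta)X_1(k)+\theta X_n(k),\\
X_i(k+1)&=X_{i-1}(k)\qquad(1<i<n),\\
X_n(k+1)&=X_{n-1}(k)+(1-\theta)\big(X_n(k)-X_1(k)\big),
\end{align*}
with $\theta=1/(13n^2)$. Initial deviations of at most $1$ are at most $\epsilon$ after $26n\log(8n/\epsilon)$ steps. Information needs $\lfloor n/2\rfloor$ steps just to cross the ring. By Theorem \ref{thm:ring}, every design without a $(+/-)$ edge has an asymptotic rate that is smaller by a factor of at least order $n$.
\end{example}

\begin{example}[Dependence on the topology]
Rectangular grids with both sides at least $2$ are 2-connected. So is the random graph underlying \cite{YaoLi}, with probability tending to one, for fixed edge probability $P>0$. Theorems \ref{thm:main} and \ref{thm:one} apply to these networks.

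Now compare the ring with a triangle carrying a pendant path of $n-3$ vertices. Both have $n$ vertices and $n$ edges, and hence the same number of free weights. The ring admits exact averaging in $n-1$ steps. On the other network, Theorem \ref{thm:bridge} with $N=4$ gives $r(W)\le C'/n^2$ for every admissible $W$ and all large $n$.
\end{example}

\section{Conclusion}\label{sec:con}

We have determined the optimal value of the fastest linear averaging problem on every bridgeless network. Fixed real weights can produce any spectrum, and can deliver the exact average without additional memory. Among the five interaction types, trust/mistrust is the one that removes the worst-case quadratic barrier, and one such pair suffices on a 2-connected network.

Several questions remain. We do not know whether exact averaging is compatible with polynomially bounded transients. We have not characterized the individual networks with bridges that admit it. Our weights are also designed with knowledge of the whole network, and it would be valuable to find them by a local procedure.

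\end{document}
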